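# The Limits of One-Sided Kadison-Singer: Search-Free Rounding, NP-Hardness within $O(1/N)$, and an Exact Threshold under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $v_1,\ldots,v_m\in\mathbb R^d$ with $\sum_i v_iv_i^\top=I$ and $\|v_i\|_2^2=1/N$, the one-sided Kadison-Singer problem asks for $qm$ of the vectors whose outer products have a sum of small spectral norm. Weaver achieves $q+O(1/\sqrt N)$, and Song, Xu and Zhang accelerate his algorithm with inner product search. We determine how far the guarantee can be improved. The benchmark is Ravichandran's bound
$$W_N(q)=\Big(\sqrt{q(1-1/N)}+\sqrt{(1-q)/N}\Big)^2,\qquad q\le 1-1/N .$$

We attain $W_N(q)$ deterministically in $O(md^{\omega-1})$ arithmetic operations, without any search. For fixed $q=j/k$ and every large multiple $N$ of $k$, we prove that it is NP-hard to beat $W_N(q)$ by more than $O(k/N)$, even when norm exactly $q$ is possible. This raises the constant in the Spielman–Zhang hardness theorem for Weaver's signing problem to $2-o(1)$.

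Finally, fix integers $2\le c<N$ and suppose that norm $c/N$ is possible. If $q>\frac{c-1}{N-1}$, we beat $W_N(q)$ by a positive constant in polynomial time (for $q<1-1/N$). If $q<\frac{c-1}{N-1}$, doing so is NP-hard under the Unique Games Conjecture.

## 1 Introduction

Many algorithms for spectral problems build a solution one vector at a time, guided by a barrier potential [BSS12]. Song, Xu and Zhang [SXZ] treat the choice of the next vector as an inner product search. They apply this view to sparsification, to experimental design, and to Weaver's one-sided Kadison-Singer problem [Wea13].

For the last problem, their Theorem 2.6 selects $n=qm$ vectors with norm at most a constant times $q+O(1/\sqrt N)$, in time
$$\widetilde O\big((m^{1.01}+\mathrm{nnz}(V))d^2+n(m^{0.01}d^2+d^\omega)\big).$$
Taking traces shows that the norm is always at least $q$. So the quantity to understand is the excess over $q$.

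One cannot hope to remove the excess on every input. One can still hope to find a much better set when the input has one. We show that this hope fails. Even if some set has no excess, it is NP-hard to improve on the leading term $2\sqrt{q(1-q)/N}$ of the worst-case bound.

For fixed $N$ there is a finer picture. If the optimum is bounded away from $q+(1-q)/N$ from below, a semidefinite program lets us beat the worst-case bound by a small constant. Under the Unique Games Conjecture, this condition is sharp for promises that are multiples of $1/N$.

Both sides come from one rational function of a fractional solution. On every input, a fractional solution can be rounded without decreasing this function. On the inputs that we construct, every integral solution gives a fractional solution of about the same value to an underlying hypergraph problem.

### 1.1 Related Work

**Selecting Vectors with Small Norm.** Ravichandran [Rav20] proved the bound $W_N(q)$ constructively, using interlacing polynomials. The bound itself is not ours. Our potential is a ratio of two expected determinants. It is related to the expected characteristic polynomials of [MSS15] and to derandomized volume sampling [NST22]. We evaluate it with lazy updates, as in [Har09].

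**Experimental Design.** Allen-Zhu, Li, Singh and Wang [AZLSW20] round a fractional design with loss $O(\sqrt{d/n})$, and [SXZ] accelerates their method. When repetitions are allowed, Lau, Wang and Zhou [LWZ24] obtain the factor $(1-\sqrt{(d-1)/n})^2$. They leave open how to extend their method to designs without repetitions.

**Weaver's Signing Problem.** Marcus, Spielman and Srivastava [MSS15] prove that some signed sum $\sum_i\pm v_iv_i^\top$ has norm at most $\sqrt{8/N}+2/N$. See [JSS26] for a recent polynomial-time algorithm for Kadison-Singer partitions.

The work closest to ours is by Spielman and Zhang [SZ22]. They prove that it is NP-hard to distinguish norm $0$ from norm $\kappa/\sqrt N$, for a small absolute constant $\kappa$. Jourdan, Macgregor and Sun [JMS22] prove a related result. Akbas and Sra [AS26, Appendix C.2] show by concentration and a union bound that the worst-case constant is at least $2$. Their NP-hardness statement again has an unspecified constant. We take from [SZ22] the idea of giving each variable an orthonormal basis on the coordinates of its constraints.

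**Pairwise Independence and Hardness.** Austrin and Mossel [AM09] and Austrin and Håstad [AH13] show that pairwise independence separates hard constraint problems from those on which quadratic programming makes progress. Our threshold is a spectral instance of this principle. We use their style of reduction, the rounding of Charikar and Wirth [CW04], and a hypergraph coloring theorem of Guruswami and Lee [GL18].

## 2 Our Results

Write $V_S=\sum_{i\in S}v_iv_i^\top$ and $q(S)=|S|/m$. For an integer $N$, an *$N$-frame* is a list of vectors with $\sum_iv_iv_i^\top=I$ and $\|v_i\|_2^2=1/N$. We set $W_N(q)=1$ for $q>1-1/N$. For all $q\in[0,1]$,
$$W_N(q)\le q+2\sqrt{q(1-q)/N}+1/N. \tag{1}$$

### 2.1 Rounding without Inner Product Search

Our algorithm visits the vectors in any order and decides on each one by a sign test.

**Theorem 2.1** (Informal version of Theorem 4.4). *Each of the following tasks can be solved deterministically in $O(md^{\omega-1})$ real arithmetic operations.*

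- *Given $\sum_iv_iv_i^\top=I$ and $1\le n<m-d$, find $S$ with $|S|=n$ and $\|V_S\|\le W_{m/d}(n/m)$.*
- *Given $\pi\in[0,1]^m$ with $\|\pi\|_1\le n$, $n>d$ and $\sum_i\pi_ix_ix_i^\top=I$, find a set $S$ with $|S|\le n$ and $\sum_{i\in S}x_ix_i^\top\succeq(1-\sqrt{d/n})^2I$.*

With ordinary matrix multiplication the cost is $O(md^2)$.

### 2.2 NP-Hardness with the Optimal Constant

**Theorem 2.2** (Informal version of Theorem 6.2). *Fix $k\ge2$ and a multiple $N>18k^2$ of $k$. It is NP-hard to distinguish $N$-frames that split into $k$ parts, each with $V_S=I/k$, from $N$-frames in which every $S$ satisfies*
$$\|V_S\|\ge q+2\sqrt{q(1-q)/N}-4k/N,\qquad q=q(S).$$

This matches (1) up to $(4k+1)/N$. For the signing problem, it gives NP-hardness of distinguishing $0$ from $2/\sqrt N-16/N$. It also shows that the constant $2$ in the loss $2\sqrt{d/n}$ for design rounding is optimal.

### 2.3 An Exact Threshold for Fixed $N$

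**Theorem 2.3** (Informal version of Theorems 7.2 and 7.3). *Fix integers $2\le c<N$ and a rational $q\in(0,1-1/N)$. Consider $N$-frames that contain a set of density at least $q$ and norm at most $c/N$.*

- *If $q>\frac{c-1}{N-1}$, then for some constant $\eta>0$ one can find in polynomial time a set of density at least $q$ and norm at most $W_N(q)-\eta$.*
- *If $q<\frac{c-1}{N-1}$ and the Unique Games Conjecture holds, then this task is NP-hard for every constant $\eta>0$.*

For example, take $N=3$, $c=2$ and $q$ slightly below $1/2$. A set of norm $2/3$ is promised. Under the conjecture, it is hard to improve on $W_3(q)\approx0.971$, which is achievable with no promise at all.

### 2.4 Combining the Potential with Hypergraphs

In dimension one, with $N$ unit vectors and barrier $z$, our potential is
$$f_z(r)=\sum_{i=1}^Nr_i-\frac{\sum_{i=1}^N r_i(1-r_i)}{z-\sum_{i=1}^N r_i}. \tag{2}$$

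**From Sets to Fractional Assignments.** We give each hyperedge of an $N$-uniform hypergraph a block of coordinates. Each vertex receives a generic orthonormal basis of its blocks. A set $S$ may take any part of each basis. From the resolvent of $V_S$ we extract one number in $[0,1]$ per vertex. The size of $S$ is then governed by the average of $f_z$ over the hyperedges.

**Independent Values Cannot Help.** In our unique games reduction, the values on a hyperedge behave like a mixture of i.i.d. samples. An exact identity and a Laplace transform show that such samples do no better than the best constant assignment. That assignment gives $W_N$.

**Roadmap.** Section 3 collects notation and cited results. Section 4 gives the rounding algorithm. Section 5 converts hypergraphs into frames. Section 6 proves NP-hardness, and Section 7 proves the threshold.

## 3 Preliminaries

- Section 3.1 fixes notation.
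- Section 3.2 records the algebra behind $W_N$.
- Sections 3.3 and 3.4 state the results that we cite.

### 3.1 Notations

We write $\|\cdot\|$ for the spectral norm. Let $\omega\in(2,3]$ be any constant such that $d\times d$ matrices can be multiplied, and hence inverted, in $O(d^\omega)$ operations.

For an $N$-frame, put $u_i=\sqrt N v_i$ and $A_S=NV_S$. The $u_i$ are unit vectors, $\sum_iu_iu_i^\top=NI$, and $m=Nd$. In complexity statements, the input is the list of the $u_i$, which have rational entries. All reductions are deterministic.

An *$N$-hypergraph* $\mathcal H=(U,E)$ has a nonempty list $E$ of tuples $e\in U^N$. Tuples and their entries may repeat. For $T\subseteq U$, let $|e\cap T|$ count the positions of $e$ that lie in $T$. The *degree measure* is $\mu(T)=\mathbb E_e|e\cap T|/N$.

An explicitly given distribution on tuples can be replaced in polynomial time by a list, by rounding its probabilities. The error in total variation can be any fixed constant, and the support does not grow.

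### 3.2 Useful Facts

For real numbers $1<z<N$, define
$$t=\sqrt{\frac{z(N-z)}{N-1}},\qquad \bar r=\frac{z-t}{N},\qquad \psi(z)=\frac{\big(\sqrt{z(N-1)}-\sqrt{N-z}\big)^2}{N^2}.$$

**Fact 3.1.** *We have $0<\bar r<1$ and*
$$\frac{N\bar r(1-\bar r)}{t}=t-1+2\bar r,\qquad \bar r-\frac{\bar r(1-\bar r)}{t}=\psi(z). \tag{3}$$
*The map $\psi$ is an increasing bijection from $(1,N)$ to $(0,1-1/N)$, and $W_N(\psi(z))=z/N$. The function $W_N$ is continuous and nondecreasing.*

*Proof.* Since $z>1$, we have $0<t<z$, so $0<\bar r<1$. Also,
$$N^2\bar r(1-\bar r)=(z-t)(N-z+t)=(N-2)t^2+(2z-N)t.$$
Both identities follow by substitution.

Write $z/N=\sin^2a$ and $1/N=\sin^2b$, with $0<b<a<\pi/2$. Then $\psi(z)=\sin^2(a-b)$. Moreover, $W_N(\sin^2x)=\sin^2(x+b)$ for $0\le x\le\pi/2-b$. The remaining claims follow. □

### 3.3 Probability Tools

**Lemma 3.2** ([Mec19, Theorem 5.17]). *Let $O_1,\ldots,O_j$ be independent Haar elements of $SO(n)$. If $h$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then*
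$$\Pr[|h-\mathbb Eh|\ge x]\le2\exp\big(-(n-2)x^2/(24\Lambda^2)\big).$$

Give $\{0,1\}^R$ the $p$-biased product measure. In its orthonormal Fourier basis, set
$$\mathrm{Inf}_j^{\le D}(h)=\sum_{J\ni j,\ |J|\le D}\widehat h(J)^2 .$$
This is convex in $h$. For $h$ with values in $[0,1]$, each influence is at most $1$, and their sum is at most $D$.

**Lemma 3.3** ([Mos10]; see also [AM09]). *Let $\mathcal D$ be a pairwise independent distribution on $\{0,1\}^N$ with full support and all marginals $p$-biased. For every $\epsilon>0$ there are $\tau>0$ and $D$ such that the following holds for all $R$.*

*Draw $(x^1_j,\ldots,x^N_j)\sim\mathcal D$ independently for $j\in[R]$. If $h_1,\ldots,h_N:\{0,1\}^R\to[0,1]$ satisfy $\mathrm{Inf}_j^{\le D}(h_i)<\tau$ for all $i,j$, then*
$$\Big|\mathbb E\prod_ih_i(x^i)-\prod_i\mathbb Eh_i(x^i)\Big|\le\epsilon .$$

### 3.4 Hardness Tools

**Fact 3.4** (Expanders; see [Din07]). *For each $\lambda>0$ there is an integer $b$ with the following property. For every $n$, one can construct in time $\mathrm{poly}(n)$ a $b$-regular multigraph on $n$ vertices whose random walk operator has norm at most $\lambda$ on functions of mean zero.*

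**Theorem 3.5** (Guruswami and Lee [GL18]). *For all integers $Q,k\ge2$ and every $\epsilon>0$, there is $\delta>0$ such that the following holds. Given a $Qk$-uniform hypergraph with probability weights on its vertices and hyperedges, it is NP-hard to distinguish these cases.*

- *Yes: some $k$-coloring uses every color at least $Q-1$ times in every hyperedge.*
- *No: every vertex set of weight at least $\epsilon$ contains hyperedges of total weight at least $\delta$.*

A *unique game* is a distribution on the edges $(a,b)$ of a bipartite graph, together with permutations $\pi_{ab}$ of $[R]$. Its value is the maximum over labelings $\ell$ of $\Pr[\pi_{ab}(\ell(b))=\ell(a)]$.

The *Unique Games Conjecture* [Kho02] says that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. Only Theorem 7.2 and its consequence in Theorem 2.3 assume it.

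## 4 Search-Free Rounding via a Ratio of Determinants

- Section 4.1 defines the potential and proves the rounding lemma.
- Section 4.2 expands the potential around the best constant vector.
- Section 4.3 derives the two algorithms.

### 4.1 Rounding Lemma

**Definition 4.1.** Let $u_1,\ldots,u_m\in\mathbb R^d$ be arbitrary vectors with $m\ge d$, and let $Z$ be a symmetric matrix. For $r\in[0,1]^m$, put
$$A(r)=\sum_ir_iu_iu_i^\top,\qquad B(r)=\sum_ir_i(1-r_i)u_iu_i^\top .$$
Call $r$ *feasible* if $A(r)\prec Z$. For feasible $r$, define
$$G(r)=(Z-A(r))^{-1},\qquad F_Z(r)=\sum_ir_i-\mathrm{tr}[B(r)G(r)].$$

**Algorithm 1** Round$(u_1,\ldots,u_m,Z,r)$

1. **for** $i=1\to m$ **do**
   - Let $G=G(r)$ and $B=B(r)$.
   - **if** $(1-2r_i)\,u_i^\top Gu_i+u_i^\top GBGu_i<1$ **then** $r_i\leftarrow1$ **else** $r_i\leftarrow0$.
2. **return** $S=\{i:r_i=1\}$.

**Lemma 4.2** (Rounding lemma). *Started at a feasible $r$, Algorithm 1 returns $S$ with $\sum_{i\in S}u_iu_i^\top\prec Z$ and $|S|\ge F_Z(r)$. It can be implemented in $O(md^{\omega-1})$ arithmetic operations. On rational inputs it runs in polynomial time.*

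*Proof.* **Correctness.** Let $p(r)=\det(Z-A(r))$, which is affine in each coordinate. Write $r^{j\to1}$ for $r$ with its $j$-th entry set to $1$. The matrix determinant lemma gives
$$p(r^{j\to1})=p(r)\big(1-(1-r_j)u_j^\top Gu_j\big).$$
Therefore
$$F_Z(r)=\frac{\sum_jr_j\,p(r^{j\to1})}{p(r)} .$$
The numerator is also affine in each coordinate. As a function of $r_i$, the potential is thus a ratio of affine functions. So it is constant or strictly monotone on the feasible interval. Its derivative is
$$\partial_iF_Z=1-(1-2r_i)u_i^\top Gu_i-u_i^\top GBGu_i .$$

If the derivative is at most $0$, then setting $r_i=0$ preserves feasibility and does not decrease $F_Z$.

Suppose the derivative is positive, and raise $r_i$. If feasibility first failed at some $\rho\le1$, the denominator would vanish at $\rho$. The numerator would not vanish there, because the ratio is not constant. The increasing function $F_Z$ would then tend to $+\infty$. This is impossible, since $F_Z\le m$ at feasible points. So $r_i=1$ is feasible, and $F_Z$ does not decrease.

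At the end, $B(r)=0$ and $F_Z(r)=|S|$.

**Running time.** Work over $\mathbb R[\iota]/(\iota^2)$, and maintain
$$\widehat G=(Z-A(r)-\iota B(r))^{-1}=G+\iota\,GBG .$$
Computing it initially costs $O(md^{\omega-1})$. The decision at $i$ needs only $r_i$ and $u_i^\top\widehat Gu_i$.

Changing $r_i$ to $x_i\in\{0,1\}$ subtracts $\lambda_iu_iu_i^\top$ from $\widehat G^{-1}$, where $\lambda_i=x_i-r_i-\iota r_i(1-r_i)$. Suppose we process the columns of a matrix $U_1$, and let $\Lambda=\mathrm{diag}(\lambda_i)$. By the Woodbury identity, the new inverse is
$$\widehat G+\widehat GU_1\big(I-\Lambda U_1^\top\widehat GU_1\big)^{-1}\Lambda U_1^\top\widehat G. \tag{4}$$
The middle inverse exists because the old and new points are both feasible.

For a batch $U=[U_1,U_2]$ of at most $d$ vectors, first compute $U^\top\widehat GU$. Recursively process $U_1$ using the upper left block. Update the lower right block by (4), and recursively process $U_2$. The cost obeys $\mathcal T(b)=2\mathcal T(b/2)+O(b^\omega)$, so it is $O(d^\omega)$. One more use of (4) updates $\widehat G$. There are $\lceil m/d\rceil$ batches.

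For rational inputs, each entry of $r$ is always an input value, $0$ or $1$. So every test can be evaluated exactly in polynomial time. □

### 4.2 Expansion around a Constant Vector

**Lemma 4.3.** *Suppose $\sum_iu_iu_i^\top=NI$, $m=Nd$ and $1<z<N$. Then $F_{zI}(\bar r\mathbf 1)=m\psi(z)$.*

*Suppose also that the $u_i$ are unit vectors and that $\bar r\mathbf 1+y$ is feasible. With $Y=\sum_iy_iu_iu_i^\top$ and $Y_2=\sum_iy_i^2u_iu_i^\top$, we have*
$$F_{zI}(\bar r\mathbf 1+y)=m\psi(z)+\mathrm{tr}\big[(Y_2-Y^2)(tI-Y)^{-1}\big]. \tag{5}$$

*Proof.* At $\bar r\mathbf 1$ we have $G=I/t$, so the first claim follows from (3).

For the second, put $w=N\bar r(1-\bar r)$. We have $\sum_iy_i=\mathrm{tr}[Y]$, $G=(tI-Y)^{-1}$ and $B=wI+(1-2\bar r)Y-Y_2$. The first identity in (3) gives
$$Y(tI-Y)-wI-(1-2\bar r)Y=-\frac wt(tI-Y)-Y^2 .$$
Add $Y_2$ to both sides, multiply by $G$, take traces, and add $m\bar r$. □

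For $d=1$, equation (5) reads
$$f_z(\bar r\mathbf 1+y)=N\psi(z)-\frac{\sum_{i\ne j}y_iy_j}{t-\sum_iy_i}. \tag{6}$$

### 4.3 Main Result

**Theorem 4.4** (Formal version of Theorem 2.1). *Both tasks below can be solved deterministically with $O(md^{\omega-1})$ real arithmetic operations and $O(1)$ square roots.*

- *Part 1. Given $v_1,\ldots,v_m\in\mathbb R^d$ with $\sum_iv_iv_i^\top=I$ and an integer $1\le n<m-d$, find $S$ with $|S|=n$ and $\|V_S\|\le W_{m/d}(n/m)$.*
- *Part 2. Given $x_1,\ldots,x_m\in\mathbb R^d$, $n>d$ and $\pi\in[0,1]^m$ with $\|\pi\|_1\le n$ and $\sum_i\pi_ix_ix_i^\top=I$, find $S\subseteq[m]$ with $|S|\le n$ and $\sum_{i\in S}x_ix_i^\top\succeq(1-\sqrt{d/n})^2I$.*

*Proof.* **Part 1.** Take $N=m/d$, $u_i=\sqrt Nv_i$ and $z=NW_N(n/m)$. By Fact 3.1 and Lemma 4.3, $F_{zI}(\bar r\mathbf 1)=n$. Apply Lemma 4.2 and discard any extra vectors.

**Part 2.** Take $u_i=x_i$ and
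$$\theta=1-\sqrt{d/n},\qquad Z=\sum_ix_ix_i^\top-\theta^2I,\qquad r=\mathbf 1-\theta\pi.$$
Then $Z-A(r)=\theta(1-\theta)I$ and $B(r)\preceq\theta I$. Hence
$$F_Z(r)\ge m-\theta n-\frac d{1-\theta}=m-n .$$
Return the complement of the set given by Lemma 4.2. □

## 5 From Hypergraphs to Frames

- Section 5.1 makes the hypergraph regular and of constant degree.
- Section 5.2 constructs the frame and analyzes its resolvent.
- Section 5.3 combines the two steps.

Throughout, $N\ge2$ is an integer, $0<\eta<1$ and $1<z<N$. Put
$$\Omega=\Big\{r\in[0,1]^N:\sum_ir_i\le z-\eta/2\Big\},\qquad M=N+N/\eta .$$
On $\Omega$ we have $|f_z|\le M$, and $f_z$ is Lipschitz with a constant that depends only on $N$ and $\eta$. The function $f_z\mathbf 1_\Omega$ is zero outside $\Omega$.

### 5.1 Degree Reduction

Let $\nu=(\nu_\alpha)_{\alpha\in U}$ assign a probability distribution to each vertex. We write $\mathcal H[\nu]$ for the following law of a tuple $r$: choose $e\in E$ uniformly, and then draw $r_i\sim\nu_{e_i}$ independently for $i\in[N]$.

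The next lemma is a variant of the usual expander replacement [Din07].

**Lemma 5.1.** *Fix $N$, a finite set $\Sigma$ and $\epsilon>0$. There is a constant $\Delta$ such that any $N$-hypergraph $\mathcal H$ can be converted in polynomial time into an $N$-hypergraph $\mathcal H'=(U',E')$ with these properties.*

1. *Every vertex lies in exactly $\Delta$ hyperedges, and no hyperedge repeats a vertex.*
2. *There is a map $U'\to U$ that sends a uniform hyperedge of $\mathcal H'$ to a uniform hyperedge of $\mathcal H$.*
3. *For every $\chi:U'\to\Sigma$, there are distributions $\nu_\alpha$ on $\Sigma$ such that the values of $\chi$ on a uniform hyperedge are within total variation $\epsilon$ of $\mathcal H[\nu]$.*

*Proof.* The *cloud* of $\alpha\in U$ is $\{(e,i):e_i=\alpha\}$. Place a $b$-regular expander from Fact 3.4 on each cloud. The set $U'$ has $C$ copies of every pair $(e,i)$, and these copies map to $e_i$.

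For each $e$, create one hyperedge for every way of making the following choices:

- one expander edge at each of $(e,1),\ldots,(e,N)$;
- distinct indices $j_1,\ldots,j_N\in[C]$.

Its $i$-th vertex is copy $j_i$ of the chosen neighbor of $(e,i)$. Properties 1 and 2 hold with $\Delta=b^N(C-1)!/(C-N)!$.

Let $\nu_\alpha$ be the distribution of $\chi$ on the copies of the cloud of $\alpha$. Drawing the $j_i$ independently changes the law by at most $N^2/C$. After this change, the law given $e$ is a product $\bigotimes_i\nu_{e,i}$. Here $\nu_{e,i}$ is the distribution of $\chi$ on the copies of the neighbors of $(e,i)$.

For each $l\in\Sigma$, the expander bound and Cauchy–Schwarz give $\mathbb E_{e,i}|\nu_{e,i}(l)-\nu_{e_i}(l)|\le\lambda$. So the total error is at most $N^2/C+N|\Sigma|\lambda$. Take $C$ large and $\lambda$ small. □

### 5.2 Generic Bases and the Resolvent

Suppose $\mathcal H'$ has property 1 of Lemma 5.1. For an integer $s$, put $\mathbb R^d=\bigoplus_{e\in E'}\mathbb R^s$. Let $J_\alpha:\mathbb R^{\Delta s}\to\mathbb R^d$ be the coordinate embedding onto the blocks $e\ni\alpha$.

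Given matrices $O_\alpha\in SO(\Delta s)$, the vectors $u_i$ are the columns of $J_\alpha O_\alpha$, over all $\alpha\in U'$. Taking all the vectors of the vertices in a set $T$ gives a set $S$ with
$$q(S)=\frac{|T|}{|U'|},\qquad A_S=\bigoplus_{e\in E'}|e\cap T|\,I_s. \tag{7}$$
The case $T=U'$ shows that we have an $N$-frame.

**Lemma 5.2.** *Fix $N,\Delta,\eta$ and $\epsilon>0$. There is a constant $s$, and one can choose rational matrices $O_\alpha$ in polynomial time, such that the following holds.*

*Whenever $1<z<N$ and $\|A_S\|\le z-\eta$, there is $r\in[0,1]^{U'}$ whose restriction $r_e$ to every hyperedge lies in $\Omega$, and*
$$Nq(S)\le\mathbb E_ef_z(r_e)+\epsilon .$$

*Proof.* We use Schwinger–Dyson identities for Haar matrices, as in [PV00], and make them hold for all $S$ at once.

Let $D_\alpha$ be the diagonal $0/1$ matrix that records which vectors of $\alpha$ lie in $S$. Put $Q_\alpha=O_\alpha D_\alpha O_\alpha^\top$. This is a projection, and $A_S=\sum_\alpha J_\alpha Q_\alpha J_\alpha^\top$.

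Fix $\alpha$ and drop it from the notation. Let $\langle X\rangle=\mathrm{tr}[X]/(\Delta s)$ and $M_p=J^\top A_S^pJ$. For $e\ni\alpha$, let $\Pi_e$ be the projection of $\mathbb R^{\Delta s}$ onto block $e$. For $p\ge0$, define
$$\Xi_{p,e}=\sum_{a+b=p-1}\big(\langle M_a\rangle\langle QM_b\Pi_e\rangle-\langle M_aQ\rangle\langle M_b\Pi_e\rangle\big),$$
$$\Xi'_p=\sum_{a+b=p-1}\big(\langle M_a\rangle-\langle M_aQ\rangle\big)\langle M_bQ\rangle+\langle M_p\rangle\langle Q\rangle-\langle M_pQ\rangle .$$
The sums run over $a,b\ge0$.

**Step 1. Expectations.** Fix $S$, and let the $O_\alpha$ be independent Haar matrices. Let $\Theta=E_{ij}-E_{ji}$, where $E_{ij}$ is a matrix unit. Replace $O_\alpha$ by $e^{x\Theta}O_\alpha$ and differentiate at $x=0$. This gives
$$\dot Q=\Theta Q-Q\Theta,\qquad \dot M_p=\sum_{a+b=p-1}M_a\dot QM_b .$$
By invariance of Haar measure, the derivatives of $M_p\Pi_e$ and $M_pQ$ have expectation zero.

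Take the $(i,j)$ entries of these derivatives, sum over $i,j$, and divide by $(\Delta s)^2$. A term $X\Theta Y$ contributes
$$\langle X\rangle\langle Y\rangle-\frac{\langle XY^\top\rangle}{\Delta s}.$$
Since $Q^2=Q$, the first parts add up to $\Xi_{p,e}$ and $\Xi'_p$ respectively. As $\|A_S\|\le N$, both quantities have expectation $O_{p,N}(1/s)$.

**Step 2. One choice for all sets.** Fix $\xi>0$. Choose $P$ such that
$$\sum_{p>P}(2p+2)(1-\eta/N)^{p-1}\le\xi. \tag{8}$$
Call two vertices adjacent if they share a hyperedge. Greedily color $U'$ so that vertices within distance $2P$ have different colors. The number of colors is bounded in terms of $N,\Delta,P$. Draw one independent Haar matrix per color, and use it as $O_\alpha$ for all vertices of that color.

For $p\le P$, the quantities $\Xi_{p,e}$ and $\Xi'_p$ depend only on the ball of radius $P$ around $\alpha$. The matrices in this ball are independent, so Step 1 still applies.

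Each quantity is a sum of boundedly many products of normalized traces of words of bounded length. Since $|\langle X\rangle|\le\|X\|_F/\sqrt{\Delta s}$, each is $O(s^{-1/2})$-Lipschitz. By Lemma 3.2, for large $s$ the inequalities
$$|\Xi_{p,e}|<\frac{\xi}{P+1},\qquad|\Xi'_p|<\frac{\xi}{P+1} \tag{9}$$
fail with probability at most $e^{-c_0s^2}$, where $c_0>0$ depends only on $N,\Delta,P,\xi$.

The number of possible colored balls, including the order of the blocks at each vertex, is bounded independently of $s$ and of the input. In each ball there are $2^{O(s)}$ choices of the diagonal matrices. By a union bound, for a large constant $s$, a single choice of the color matrices satisfies (9) for every input, every $\alpha$, every $S$ and every $p\le P$.

These are finitely many strict inequalities. Rational matrices are dense in $SO(\Delta s)$, by the Cayley transform. So the color matrices may be taken rational. They are constants of the reduction.

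**Step 3. Summing the identities.** Suppose $\|A_S\|\le z-\eta$. Let
$$G=(zI-A_S)^{-1},\qquad H=J^\top GJ=\sum_{p\ge0}z^{-p-1}M_p .$$
Let $g_e$ be the normalized trace of the diagonal block $e$ of $G$. Define
$$g_\alpha=\langle H\rangle=\frac1\Delta\sum_{e\ni\alpha}g_e,\qquad r_\alpha=\frac{\langle HQ\rangle}{\langle H\rangle}\in[0,1].$$
Every $g_e$ and $g_\alpha$ lies in $[1/N,1/\eta]$, and $g_e=\Delta\langle H\Pi_e\rangle$.

Multiply $\Xi_{p,e}$ and $\Xi'_p$ by $z^{-p-1}$ and sum over $p$. Use (9) for $p\le P$. For $p>P$, use (8) and $\|M_p\|\le(z-\eta)^p$. Both sums are at most $2\xi$ in absolute value. Dividing by $g_\alpha$ gives
$$\Delta\langle QH\Pi_e\rangle=r_\alpha g_e+O(\xi), \tag{10}$$
$$\langle Q\rangle=r_\alpha-g_\alpha r_\alpha(1-r_\alpha)+O(\xi). \tag{11}$$
From here on, the implicit constants depend only on $N,\Delta,\eta$.

Take the normalized trace of block $e$ in $zG-I=A_SG$. By (10),
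$$zg_e-1=g_e\sum_{\alpha\in e}r_\alpha+O(\xi).$$
Thus $z-\sum_{\alpha\in e}r_\alpha=1/g_e+O(\xi)$. For small $\xi$, this shows that $r_e\in\Omega$ and
$$g_e=\Big(z-\sum_{\alpha\in e}r_\alpha\Big)^{-1}+O(\xi).$$
Finally, average (11) over $\alpha$. By regularity, $Nq(S)=\mathbb E_ef_z(r_e)+O(\xi)$. Take $\xi$ small. □

### 5.3 Guarantees of the Reduction

**Theorem 5.3.** *Fix $N,\eta$ and $\epsilon>0$. There are constants $L,\Delta$ and a polynomial-time algorithm that maps each $N$-hypergraph $\mathcal H$ to an $N$-frame with these properties.*

- *Part 1. If at most a $\delta$ fraction of the hyperedges have $|e\cap T|>c$, where $c\ge0$, then some $S$ has $q(S)\ge\mu(T)-\Delta\delta$ and $\|A_S\|\le c$.*
- *Part 2. If a $k$-coloring uses every color exactly $N/k$ times in every hyperedge, then the frame splits into $k$ parts with $V_S=I/k$.*
- *Part 3. If $1<z<N$ and $\|A_S\|\le z-\eta$, then there are distributions $\nu_\alpha$ on $\Sigma=\{0,1/L,\ldots,1\}$ such that $r\sim\mathcal H[\nu]$ satisfies*
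$$\Pr[r\notin\Omega]\le\epsilon,\qquad Nq(S)\le\mathbb E[(f_z\mathbf 1_\Omega)(r)]+\epsilon .$$

*Proof.* Rounding down to $\Sigma$ maps $\Omega$ into itself. Choose $L$ so that this rounding changes $f_z$ by at most $\epsilon/3$. Apply Lemma 5.1 with error $\epsilon/(6M)$, and then Lemma 5.2 with error $\epsilon/3$.

For Part 1, pull $T$ back to $U'$, where it has density $\mu(T)$. Remove from it every vertex of every violated hyperedge. This removes at most $N\delta|E'|=\Delta\delta|U'|$ vertices. Now use (7).

Part 2 follows from (7) by pulling back each color class.

For Part 3, round down the vector from Lemma 5.2 and apply property 3 of Lemma 5.1. □

## 6 NP-Hardness via Almost Balanced Colorings

- Section 6.1 restates Theorem 3.5 for the degree measure.
- Section 6.2 proves the hardness theorem.
- Section 6.3 treats signings and experimental design.

### 6.1 Passing to the Degree Measure

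**Lemma 6.1.** *Theorem 3.5 also holds for $Qk$-hypergraphs given as lists, with vertex sets measured by the degree measure.*

*Proof.* Apply Theorem 3.5 with a small $\epsilon$. Let $w$ and $p$ be the vertex and hyperedge weights. Solve the linear program
$$\max\sum_ex_e\quad\text{subject to}\quad x\ge0,\quad\sum_e x_e\frac{|e\cap\{\alpha\}|}{Qk}\le w(\alpha)\ \text{ for all }\alpha .$$
Its optimum is at most $1$.

At an optimum, no hyperedge consists only of vertices whose constraints are slack. In the No case these vertices therefore have weight below $\epsilon$, and the optimum is at least $1-\epsilon$. So if the optimum is smaller, we output a fixed Yes instance.

Otherwise, use the distribution $(1-\epsilon)x+\beta p$, where $\beta\in[\epsilon,2\epsilon]$ makes the total equal to $1$. Its degree measure satisfies $\mu(T)\le w(T)+2\epsilon$. In the No case, a set with $\mu(T)\ge3\epsilon$ thus contains hyperedges of weight at least $\epsilon\delta$.

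Round this distribution to a list. Then every set of degree measure at least $4\epsilon$ contains an $\epsilon\delta/2$ fraction of the hyperedges. The Yes case is preserved, because no new tuple appears. □

### 6.2 Main Result

**Theorem 6.2** (Formal version of Theorem 2.2). *Fix an integer $k\ge2$ and a multiple $N>18k^2$ of $k$. Given an $N$-frame, it is NP-hard to distinguish these cases.*

- *Yes: there is a partition $S_1,\ldots,S_k$ of $[m]$ with $V_{S_j}=I/k$ for every $j$.*
- *No: every $S\subseteq[m]$, with $q=q(S)$, satisfies $\|V_S\|\ge q+2\sqrt{q(1-q)/N}-4k/N$.*

*Proof.* Put $K=k(k-1)$ and $Q=(N-K)/k\ge2$. Apply Lemma 6.1 with $\epsilon_0=1/(100N^2)$, obtaining a constant $\delta\in(0,1]$. Append $K$ new private vertices to each hyperedge. Apply Theorem 5.3 with $\eta=1/2$ and $\epsilon=\delta\epsilon_0^N/2$. Here $M=3N$.

**Completeness.** In an original hyperedge, each color appears at most $Qk-(k-1)(Q-1)=N/k$ times. Color the private vertices to bring every count up to $N/k$. Part 2 of Theorem 5.3 gives the partition.

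**Soundness.** Let $\sigma=\sqrt{Nq(1-q)}$, and suppose that $\|A_S\|<qN+2\sigma-4k$. The trace bound $\|A_S\|\ge qN$ forces $\sigma>2k$. Put
$$z=qN+2\sigma-4k+\tfrac12 .$$
Then $z\ge qN\ge\sigma^2>K$ and $N-z\ge\sigma^2-2\sigma>K$. Let $\nu$ and $r\sim\mathcal H[\nu]$ be given by Part 3 of Theorem 5.3.

Call a value *large* if it is at least $z/(N-K)$. Let $T$ be the set of original vertices at which a large value has probability at least $\epsilon_0$. A tuple that is large in all $N-K$ original positions lies outside $\Omega$.

If $T$ had degree measure at least $\epsilon_0$ in the original hypergraph, we would get $\Pr[r\notin\Omega]\ge\delta\epsilon_0^N>\epsilon$. So $T$ has measure below $\epsilon_0$. Hence, except with probability $2N\epsilon_0+\epsilon$, we have $r\in\Omega$ and no original position is large.

Consider such an $r$. Put $\theta=1-z/(N-K)\in(0,1)$ and $x=z-\sum_ir_i>0$. The private positions contribute at most $K$ to $\sum_ir_i$, so
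$$\sum_ir_i(1-r_i)\ge\theta(z-x-K).$$
Therefore
$$f_z(r)\le z+\theta-x-\frac{\theta(z-K)}x\le z+1-2\sqrt{\theta(z-K)} .$$

Since $0\le z-qN\le2\sigma$ and $4\sigma^2\le N$, we have $z(N-z)/N\ge\sigma^2-2\sigma-1$. Using $K+2\le k^2$, we get
$$\theta(z-K)\ge\frac{(N-z-K)(z-K)}N\ge\frac{z(N-z)}N-K\ge(\sigma-1)^2-k^2\ge(\sigma-1-k)^2 .$$
Thus $f_z(r)\le qN-2k+\frac72\le qN-\frac12$. Part 3 of Theorem 5.3 now gives
$$qN\le qN-\tfrac12+2M(2N\epsilon_0+\epsilon)+\epsilon<qN,$$
a contradiction. □

### 6.3 Signings and Experimental Design

**Corollary 6.3.** *For every even $N>72$, it is NP-hard to distinguish $N$-frames with a signed sum $\sum_i\pm v_iv_i^\top=0$ from $N$-frames in which every signed sum has norm at least $2/\sqrt N-16/N$.*

*Proof.* Use Theorem 6.2 with $k=2$. The Yes case is immediate.

Up to a global sign, a signed sum equals $2V_S-I$ with $x=2q(S)-1\in[0,1]$. In the No case its norm is at least $x+2\sqrt{(1-x^2)/N}-16/N$. This expression is concave in $x$, and its smaller endpoint value is at $x=0$. □

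**Corollary 6.4.** *Let $k,N$ be as in Theorem 6.2, and let $q=j/k\in(0,1)$ for an integer $j$. Consider design instances with $\pi=q\mathbf 1$, $n=qm=qNd$ and $\sum_i\pi_ix_ix_i^\top=I$. It is NP-hard to distinguish these cases.*

- *Some $n$ distinct vectors satisfy $\sum_{i\in S}x_ix_i^\top=I$.*
- *Every set $S$ with $|S|\le n$ satisfies $\lambda_{\min}(\sum_{i\in S}x_ix_i^\top)\le1-2\sqrt{(1-q)d/n}+4kd/n$.*

*Proof.* Take $x_i=v_i/\sqrt q$. In the Yes case, use $j$ parts of the partition.

In the No case, we may assume $|S|=n$. Apply Theorem 6.2 to the complement of $S$, using $\lambda_{\min}(V_S)=1-\|V_{[m]\setminus S}\|$. □

Taking $q$ small and then $N$ large shows that the constant $2$ in the loss of Theorem 4.4, Part 2, cannot be improved.

## 7 The Exact Threshold via Pairwise Independence

- Section 7.1 bounds the potential on independent values.
- Section 7.2 proves the hardness side.
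- Section 7.3 gives the algorithm on the other side of the threshold.

We keep the notation $\Omega$ and $M$ from Section 5.

### 7.1 Independent Values

**Lemma 7.1.** *Let $\nu$ be a distribution on $[0,1]$. Draw $r\sim\nu^{\otimes N}$, and put $p=\Pr[r\notin\Omega]$. Then*
$$\mathbb E[(f_z\mathbf 1_\Omega)(r)]\le N\psi(z)+2MNp^{1/N}.$$

*Proof.* First suppose $p=0$, and let $y_i=r_i-\bar r$. Then $t-\sum_ly_l=z-\sum_lr_l\ge\eta/2$ almost surely. For $i\ne j$, Fubini's theorem and independence give
$$\mathbb E\frac{y_iy_j}{t-\sum_ly_l}=\int_0^\infty e^{-xt}\big(\mathbb E[y_1e^{xy_1}]\big)^2\big(\mathbb E[e^{xy_1}]\big)^{N-2}\,\mathrm dx\ \ge\ 0 .$$
By (6), $\mathbb Ef_z(r)\le N\psi(z)$.

In general, let $b=(z-\eta/2)/N$. Then $\nu((b,1])\le p^{1/N}$. The claim is trivial if $p=1$.

If $p<1$, condition $\nu$ on $[0,b]$. The new product measure is supported in $\Omega$, and it is within total variation $Np^{1/N}$ of the old one. Apply the first case and $|f_z\mathbf 1_\Omega|\le M$. □

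### 7.2 Hardness below the Threshold Density

**Theorem 7.2** (Formal version of the hardness part of Theorem 2.3). *Assume the Unique Games Conjecture. Fix integers $2\le c<N$ and $\eta_0>0$, and put $q_0=(c-1)/(N-1)$. There is a polynomial-time reduction from SAT to $N$-frames with these properties.*

- *Yes: for a satisfiable formula, some $S$ has $q(S)\ge q_0-\eta_0$ and $\|V_S\|\le c/N$.*
- *No: for an unsatisfiable formula, every nonempty $S$ has $\|V_S\|\ge W_N(q(S))-\eta_0$.*

*Proof.* **Parameters.** Choose $\eta<\min\{1,\eta_0/2\}$ such that $W_N(x+\eta)\le W_N(x)+\eta_0/2$ for all $x\ge0$. Choose $\epsilon>0$ with
$$2MN(4\epsilon)^{1/N}+(6M+1)\epsilon\le\eta. \tag{12}$$
Let $L,\Delta$ and $\Sigma$ come from Theorem 5.3. Then choose $\delta\in(0,\epsilon]$ with $(N+2)\Delta\delta+\delta\le\eta_0$.

Define a distribution $\mathcal D_0$ on $\{0,1\}^N$ as follows. With probability $q_0N/c\le1$, output the indicator of a uniform $c$-subset. Otherwise output zero. Each bit has mean $q_0$. Any two bits are both $1$ with probability
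$$\frac{q_0N}c\cdot\frac{c(c-1)}{N(N-1)}=q_0^2 .$$
So $\mathcal D=(1-\delta)\mathcal D_0+\delta\,\mathrm{Bernoulli}(q_0)^{\otimes N}$ is pairwise independent and has full support.

Take $\tau,D$ from Lemma 3.3 with error $\epsilon/|\Sigma|^N$. Finally, start from a unique game with
$$\zeta\le\min\Big\{\delta,\ \frac{\epsilon\tau^2}{4|\Sigma|D}\Big\}.$$

**The hypergraph.** We use the standard long code reduction [KKMO07, AM09]. The vertices are pairs $(b,x)$, where $b$ is a right vertex of the game and $x\in\{0,1\}^R$.

To sample a hyperedge, draw a left vertex $a$ and then $N$ independent neighbors $b_1,\ldots,b_N$, following the edge distribution. Draw $x^1,\ldots,x^N$ as in Lemma 3.3. The $i$-th vertex is $(b_i,x^i\circ\pi_{ab_i})$.

Round this distribution to a list $\mathcal H$ with error at most $\delta$, and apply Theorem 5.3.

**Completeness.** Let $\ell$ be a labeling of value at least $1-\zeta$. Put $T=\{(b,x):x_{\ell(b)}=1\}$. Then $\mu(T)\ge q_0-\delta$.

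If all $N$ sampled edges are satisfied, the pattern of membership in $T$ has law $\mathcal D$. So at most an $(N+2)\delta$ fraction of the hyperedges of $\mathcal H$ have $|e\cap T|>c$. Part 1 of Theorem 5.3 gives the claim.

**Soundness.** Let $S$ be nonempty, and put $z=\|A_S\|+\eta>1$. If $z\ge N$, then $\|V_S\|\ge1-\eta_0$ and we are done. Otherwise, take $\nu$ from Part 3 of Theorem 5.3. For $l\in\Sigma$, define
$$h_{b,l}(x)=\nu_{(b,x)}(l),\qquad h_{a,l}(x)=\mathbb E_{b\mid a}\,h_{b,l}(x\circ\pi_{ab}).$$

Call $a$ *bad* if $\mathrm{Inf}_j^{\le D}(h_{a,l})\ge\tau$ for some $j$ and $l$, and label it with such a $j$. By convexity, at least a $\tau/2$ fraction of its neighbors $b$ have $\mathrm{Inf}^{\le D}_{\pi_{ab}^{-1}(j)}(h_{b,l})\ge\tau/2$.

For each $b$, at most $2|\Sigma|D/\tau$ coordinates have influence at least $\tau/2$ on some $h_{b,l}$. Label $b$ with a random such coordinate, if there is one. The expected value of this labeling is at least $\Pr[a\text{ bad}]\cdot\tau^2/(4|\Sigma|D)$. Hence $\Pr[a\text{ bad}]\le\epsilon$.

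Before rounding to a list, the probability that $r=(l_1,\ldots,l_N)$ given $a$ equals $\mathbb E\prod_ih_{a,l_i}(x^i)$. Define a distribution on $\Sigma$ by $\bar\nu_a(l)=\mathbb Eh_{a,l}$. If $a$ is not bad, Lemma 3.3 shows that this conditional law is within total variation $\epsilon$ of $\bar\nu_a^{\otimes N}$.

It follows that $\mathcal H[\nu]$ is within total variation $3\epsilon$ of the mixture $\mathbb E_a\bar\nu_a^{\otimes N}$. This mixture gives probability at most $4\epsilon$ to the complement of $\Omega$. By Lemma 7.1, concavity of $p^{1/N}$, and (12),
$$Nq(S)\le N\psi(z)+2MN(4\epsilon)^{1/N}+(6M+1)\epsilon\le N\psi(z)+\eta .$$
By Fact 3.1,
$$W_N(q(S))\le W_N(\psi(z))+\eta_0/2=z/N+\eta_0/2\le\|V_S\|+\eta_0 .\qquad\square$$

To deduce the second part of Theorem 2.3, suppose an algorithm beats $W_N(q)$ by a constant $\eta$, where $q<q_0$. Use the reduction with $\eta_0<\min\{\eta/2,\,q_0-q\}$. Running the algorithm for its allotted time and checking its output then decides SAT.

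### 7.3 An Algorithm above the Threshold Density

The condition $q>(c-1)/(N-1)$ is equivalent to $c<qN+1-q$. On this side, $c$ need not be an integer.

**Theorem 7.3** (Formal version of the algorithmic part of Theorem 2.3). *Fix an integer $N\ge2$, a number $q\in(0,1-1/N)$, and a real $c<qN+1-q$. There are $\eta>0$ and a deterministic polynomial-time algorithm with the following guarantee.*

*Given an $N$-frame containing a set $S^*$ with $q(S^*)\ge q$ and $\|V_{S^*}\|\le c/N$, it finds $S$ with $q(S)\ge q$ and $\|V_S\|\le W_N(q)-\eta$.*

*Proof.* With $Y,Y_2$ as in Lemma 4.3, define
$$\Gamma(y)=\mathrm{tr}[Y_2-Y^2]=-\sum_{i\ne j}\langle u_i,u_j\rangle^2y_iy_j .$$
The absolute values of its coefficients sum to at most $Nm$.

**Step 1. The quadratic form is large somewhere.** Put $q^*=q(S^*)$ and $y^*=\mathbf 1_{S^*}-q^*\mathbf 1$. Since $\mathrm{tr}[A_{S^*}^2]\le cq^*m$,
$$\Gamma(y^*)=mq^*(1-q^*)-\mathrm{tr}[A_{S^*}^2]+(q^*)^2Nm\ge mq^*(q^*N+1-q^*-c).$$
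This is at least $\gamma m$, where $\gamma=q(qN+1-q-c)>0$.

**Step 2. Finding a good direction.** We follow [CW04]. By semidefinite programming, find rational vectors $w_i$ of norm at most $1$ with
$$-\sum_{i\ne j}\langle u_i,u_j\rangle^2\langle w_i,w_j\rangle\ge\gamma m/2 .$$
Let $g$ be a vector of $4$-wise independent uniform signs. Put $h_i=\langle w_i,g\rangle$. Then $\mathbb E[h_ih_j]=\langle w_i,w_j\rangle$ and $\mathbb Eh_i^4\le3$.

Clip $h_i$ to the interval $[-T,T]$, obtaining $\bar h_i$. We have $\mathbb E(h_i-\bar h_i)^2\le3/T^2$. By Cauchy–Schwarz, $|\mathbb E[h_ih_j]-\mathbb E[\bar h_i\bar h_j]|\le4/T$.

For $T=\lceil16N/\gamma\rceil$, this gives $\mathbb E\Gamma(\bar h)\ge\gamma m/4$. Enumerate a polynomial-size sample space for $g$, and put $y=\bar h/T$ for the best outcome. Then $y\in[-1,1]^m$ and $\Gamma(y)\ge\gamma'm$, where $\gamma'=\gamma/(4T^2)$.

**Step 3. Perturbing and rounding.** Suppose that
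$$0<\xi<\min\{\bar r,\ 1-\bar r,\ t/(2N)\}. \tag{13}$$
Since $\|Y\|\le N$, the vector $\bar r\mathbf 1+\xi y$ is feasible for $zI$. We also have
$$\|Y_2-Y^2\|\le N^2,\qquad \|(tI-\xi Y)^{-1}-I/t\|\le2\xi N/t^2.$$
By (5),
$$\frac1mF_{zI}(\bar r\mathbf 1+\xi y)\ge\psi(z)+\frac{\xi^2\gamma'}t-\frac{2\xi^3N^2}{t^2}. \tag{14}$$

At $z_0=NW_N(q)$ we have $\psi(z_0)=q$. Fix a small rational $\xi$ such that, at $z_0$, condition (13) holds and the right side of (14) exceeds $q$. By continuity, both statements remain true at some constant $z<z_0$.

We may take $z$ and $t$ rational, since rational points are dense on the ellipse $(N-1)t^2=z(N-z)$. Lemma 4.2 now returns $S$ with $q(S)\ge q$ and $\|A_S\|<z$. Take $\eta=(z_0-z)/N$. □

**Remark 7.4.** We do not settle the boundary case $q=(c-1)/(N-1)$, or the threshold for non-integer $c$. For the two-sided signing problem, Corollary 6.3 is asymptotically within a factor $\sqrt2$ of the bound in [MSS15]. We do not prove that its constant is optimal.
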